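# One tracking point identifies an elliptic variational inequality in the region swept by its free boundary

Claude

*Autonomous unpublished manuscript*

An obstacle problem is controlled from an arbitrarily small ball, within arbitrarily narrow box constraints. Its state is recorded at one point, whose position may be unknown and far from the ball. The coefficient matrix is Lipschitz and uniformly elliptic, and the load is bounded and uniformly negative. The admissible states are assumed to be positive on the closed ball and at the tracking point, and to vanish near the fixed boundary. In every dimension $n\ge2$, the recorded values then determine the operator and the load in the layer swept by the free boundary, up to a change of variables and, for nonsymmetric matrices, a rescaling of the state by a positive solution. Away from this layer the load is not determined. No regularity of the free boundary is used. On the whole space, with unconstrained controls and a tracking point in the ball, the entire medium is identified in the same sense.

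*2020 Mathematics Subject Classification:* Primary 35R30, 35R35, 35J86, 49N45.

*Keywords:* Obstacle problem, point-tracking, parameter identification, anisotropic Calderón problem, single point measurement.

## 1. Introduction

This paper is concerned with the information carried by one point value of the solution of an obstacle problem. Brett, Elliott, Hintermüller and Löbhard [3] developed stationarity conditions and adaptive finite elements for controlling such point values. They were motivated by the identification of parameters from measurements at prescribed locations, as in [1]. This raises the question of what such measurements can identify. For a linear equation, very little can be identified. If the control $u$ acts in a ball $\omega$ and the state is read at $w$, then the data amount to the restriction to $\omega$ of one Green function with pole $w$. We show that the obstacle changes this completely.

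Inverse problems for elliptic variational inequalities have so far mainly concerned an unknown obstacle. Closest to our work, Cârstea, Lassas, Lu, Oksanen and Zhao [6] recover a strictly superharmonic obstacle for the Laplacian from boundary measurements. Their tool is a one-sided linearization, which is a Dirichlet problem on the noncontact set. Signorini obstacles are treated in [8, 25]. Measurements at a single point were shown to be sufficient by Tzou [24] for nonlinear waves and by Salo and Tzou [23] for semilinear elliptic equations; see also [13]. In these elliptic results the principal part is known. Finding an anisotropic principal part is the Calderón problem. It was solved for bounded measurable coefficients in the plane in [2], and recently for smooth metrics in higher dimensions in [20]. Lipschitz scalar coefficients are covered by [5]. All three results require observations on an open piece of the boundary, namely the piece where the inputs are applied.

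Here the only datum is the real-valued function $F(u)=y(u)(w)$ on a box of controls. We consider Lipschitz, possibly nonsymmetric, matrices and bounded, uniformly negative loads. We assume that the admissible states are positive on $\bar\omega\cup\{w\}$ and compactly supported in the domain. Our main result, Theorem 2.2, states that $F$ determines the operator and the load between the free boundaries of the smallest and the largest control. The ambiguities are a change of variables and, in the nonsymmetric case, a rescaling of the state. Neither the position of $w$ nor the medium between $\omega$, $w$ and the free boundary has to be known. For the load, the identified region is optimal.

The proof rests on the second differences of $F$. For a smooth free boundary, one expects the Hessian of $F$ to be a weighted squared $L^2$-norm of the normal velocity of that boundary. We prove an averaged substitute which needs no smoothness. It shows that $F$ detects inclusions between noncontact sets. These inclusions determine the positive solutions of the adjoint equation, and the points of the free boundary are then found through an extreme point argument.

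Several ingredients are borrowed. The pointwise convexity of the solution operator was exploited in [7], and its linearization goes back to [19]. We use Caffarelli's nondegeneracy estimate [4] and Richardson's moment identity for Hele-Shaw flow [21]. Testing inclusions with singular solutions is in the spirit of [15], and matching points through the values of solutions is the idea of the Poisson embedding [17].

Section 2 states the problem and the theorem and describes the motion of the free boundary. Section 3 contains the estimate for second differences and its consequences. Section 4 completes the proof of the theorem, and Section 5 derives global results on the whole space.

*Notation.* Functions on $\omega$, and functions in $H_0^1(D)$, are extended by zero. We write $\chi_M$ and $|M|$ for the characteristic function and the measure of a set $M$. The letter $B$ denotes an open ball, and $a:M=\sum a_{ij}M_{ij}$. The exponent $p\in(n,\infty)$ is arbitrary, and $C$ is a generic constant. Upper indices $1,2$ distinguish the objects belonging to two systems.

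## 2. Model problem and the identification theorem

### 2.1 *Statement of the problem*

Fix $n\ge2$ and an open ball $\omega\subset\mathbb R^n$. A *system* is a tuple $(\Omega,a,f,w)$, where $\Omega\supset\bar\omega\cup\{w\}$ is a bounded Lipschitz domain or $\mathbb R^n$, and where $a\in W^{1,\infty}(\mathbb R^n)^{n\times n}$ and $f\in L^\infty(\mathbb R^n)$ satisfy

$$a(x)\zeta\cdot\zeta\ge\alpha|\zeta|^2,\qquad f\le-\kappa \tag{2.1}$$

for some $\alpha,\kappa>0$. We set

$$A=-\operatorname{div}(a\nabla),\qquad A^*=-\operatorname{div}(a^T\nabla),\qquad \mathfrak a(v,z)=\int a\nabla v\cdot\nabla z .$$

The state $y=y(u)$ of a control $u\in L^\infty(\omega)$ solves

$$0\le y\in H_0^1(\Omega),\qquad \mathfrak a(y,z-y)\ge\int (u+f)(z-y)\quad\text{for all }0\le z\in H_0^1(\Omega). \tag{2.2}$$

For $\Omega=\mathbb R^n$ we mean the solution on a sufficiently large ball. It does not depend on the ball, as shown in Section 2.3. The state belongs to $W^{2,p}_{\rm loc}(\Omega)$ (see [14, Ch. IV]), and therefore

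$$Ay=(u+f)\chi_{D(u)},\qquad\text{where } D(u)=\{y(u)>0\}. \tag{2.3}$$

The data are the values

$$F(u)=y(u)(w),\qquad u\in U_{ad}=\{u\in L^\infty(\omega)\mid u_-\le u\le u_+\}.$$

Here $u_-\in L^\infty(\omega)$, and either $u_+=\infty$, or $u_+\in L^\infty(\omega)$ with $\operatorname{ess\,inf}(u_+-u_-)>0$. The *swept layer* is

$$\Sigma=D_+\setminus\bar D_-,\qquad\text{where } D_-=D(u_-),\quad D_+=\bigcup_{u\in U_{ad}}D(u).$$

**ASSUMPTION 2.1** The state $y(u_-)$ is positive on $\bar\omega\cup\{w\}$, and $y(u)$ has compact support in $\Omega$ for every $u\in U_{ad}$.

For $\Omega=\mathbb R^n$ the second condition is automatic, and the first holds once $u_-$ is large enough.

Pull-backs under a change of variables $\Phi$ are defined by

$$\Phi^*a=|\det D\Phi|\,D\Phi^{-1}(a\circ\Phi)\,D\Phi^{-T},\qquad \Phi^*f=|\det D\Phi|\,f\circ\Phi. \tag{2.4}$$

**THEOREM 2.2** Let two systems $(\Omega_j,a_j,f_j,w_j)$, $j=1,2$, satisfy Assumption 2.1 with the same $\omega$ and $U_{ad}$, and suppose that $F_1=F_2$ on $U_{ad}$. Then there is a $C^1$-diffeomorphism $\Phi:\Sigma^1\to\Sigma^2$, with $\Phi,\Phi^{-1}\in W^{2,p}_{\rm loc}$, which has the following properties.

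(i) The solutions of $A_1^*H=0$ in $D^1_+$ and of $A_2^*\hat H=0$ in $D_+^2$ have the same restrictions to $\omega$. If $H=\hat H$ on $\omega$, then $H=\hat H\circ\Phi$ on $\Sigma^1$.

(ii) There is a positive solution $c$ of $A_1c=0$ in $D^1_+$ with $c(w_1)=1$ such that

$$-\operatorname{div}\big((\Phi^*a_2)\nabla v\big)=A_1(cv)\qquad\text{for all }v\in C_c^\infty(\Sigma^1). \tag{2.5}$$

If $a_1$ and $a_2$ are symmetric, then $c\equiv1$ and $\Phi^*a_2=a_1$ on $\Sigma^1$.

(iii) $\Phi^*f_2=f_1$ almost everywhere on $\Sigma^1$.

The region cannot be enlarged.

**PROPOSITION 2.3** Under Assumption 2.1, each of the following changes leaves $F|_{U_{ad}}$ unchanged:

(a) any modification of $a$ and $f$ outside $\bar D_+$ which again gives a system;

(b) replacing $f$ by $f+A\varphi$, where $0\le\varphi\in C_c^\infty(D_-\setminus\{w\})$ and $\|A\varphi\|_\infty<\kappa$.

*Proof.* For $u\in U_{ad}$, the complementarity conditions of the modified problem are satisfied by $y(u)$ in case (a), and by $y(u)+\varphi$ in case (b). □

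**REMARK 2.4** The factor $c$ does occur. Let $\Omega$ be bounded, $w=0$, $a_1=I$ and $c=1+\varepsilon x_1$ with $\varepsilon$ small. On $\Omega$, let $a_2$ have diagonal entries $c$, entries $(a_2)_{21}=-(a_2)_{12}=\varepsilon x_2$, and zeros elsewhere. Then $A_2v=A_1(cv)$. For a common load we get $y_2=y_1/c$, and hence $F_1=F_2$.

Under Assumption 2.1, the admissible states, extended by zero, are also the states of the problem on $\mathbb R^n$. **From now on we therefore take $\Omega=\mathbb R^n$.**

### 2.2 *The linear equation*

The operators $A$ and $A^*$ have the same principal part $-a:D^2$ and bounded first order coefficients. In particular, $A^*=A+b\cdot\nabla$ with $b\in L^\infty$. We freely use $W^{2,p}$-estimates, maximum principles and Harnack's inequality [10]. Both operators have the unique continuation property: a solution in a connected open set which vanishes on a ball vanishes identically [12, Thm. 17.2.6]. Solutions of $A^*H=0$ are called *adjoint solutions*, and *entire* if they are defined on $\mathbb R^n$.

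For a bounded open set $D$, let $G_Dg\in H_0^1(D)$ solve $Av=g$ in $D$. We recall the standard properties of the Green function (see [9, 11]). One has $G_Dg(x)=\int G_D(x,z)g(z)\,dz$, with a nonnegative kernel that increases with $D$. For $x\in D$, the function $G_D(x,\cdot)$ solves $A^*G_D(x,\cdot)=\delta_x$ in $D$ and tends to $+\infty$ at $x$. Its extension by zero is bounded and of class $H^1$ outside each neighborhood of $x$. If $D_m\uparrow D$ and $g$ is bounded, then $G_{D_m}g\to G_Dg$ locally uniformly in $D$.

**LEMMA 2.5** (Runge approximation) Let $V$ be a ball, or the union of two balls with disjoint closures. Every adjoint solution in $V$ is a limit in $W^{2,p}_{\rm loc}(V)$ of entire ones. Consequently:

(a) entire adjoint solutions separate points, and their gradients span $\mathbb R^n$ at each point;

(b) if $M$ is symmetric and $a(x):M=0$, there are entire adjoint solutions $H_r$ such that $r^{-2}H_r(x+rz)\to\frac12z\cdot Mz$ in $W^{2,p}(B_1(0))$ as $r\to0$.

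*Proof.* We follow the classical argument of [16, 18]. Let $V'\subset V$ consist of smaller concentric closed balls, and let $V\Subset B\Subset B'$. Suppose that $g\in L^2(V')$ is orthogonal to all adjoint solutions in $B$. Then $v=G_{B'}g$ vanishes outside $B$, and by unique continuation it vanishes outside $V'$. Hence $g=Av$ is orthogonal to all adjoint solutions in $V$.

This proves approximation in $L^2(V')$ by adjoint solutions in $B$. Repeating it along an exhausting sequence of balls, with summable errors, gives entire approximants. Interior estimates improve the convergence.

Points are separated by approximating a locally constant function. For the other assertions, solve $A^*H=0$ in $B_{2r}(x)$ with the appropriate linear or quadratic polynomial as boundary value. After rescaling, the coefficients converge uniformly to those of $-a(x):D^2$, so the solutions converge in $W^{2,p}$ to that polynomial. Now approximate them by entire ones. □

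### 2.3 *Motion of the free boundary*

There is $\theta>0$ with the following nondegeneracy property [4]. Let $r\le1$, and let $z\ge0$ be continuous on $\bar B_r(x)$, with $z\in W^{2,p}_{\rm loc}$ and $Az\le-\kappa$ in $\{z>0\}\cap B_r(x)$. Then

$$z(x)>0\quad\Longrightarrow\quad\max_{\partial B_r(x)}z\ge z(x)+\theta r^2. \tag{2.6}$$

Indeed, $z-\theta|\cdot-x|^2$ is a subsolution in $\{z>0\}\cap B_r(x)$ if $\theta$ is small.

Let $y$ solve (2.2) on a ball. Then $\int Ay\ge0$ by the divergence theorem. Thus (2.3) and the standard $L^\infty$-estimate give

$$\kappa|D(u)|\le\|u\|_{L^1},\qquad \|y\|_\infty\le C|D(u)|^{2/n}\|u\|_\infty, \tag{2.7}$$

independently of the ball. If $y(x)>0$ and $\operatorname{dist}(x,\omega)>m\in\mathbb N$, then $m$ applications of (2.6) give $\|y\|_\infty\ge m\theta$. So the support of $y$ is bounded independently of the ball, and the state on $\mathbb R^n$ is well defined.

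Write $G_u=G_{D(u)}$. We have $y(u)=G_u(u+f)$, and the maximum principle gives $y(v)\ge G_u(v+f)$ for every control $v$. Hence, at every point,

$$G_u(v-u)\le y(v)-y(u)\le G_v(v-u). \tag{2.8}$$

In particular, $u\mapsto y(u)$ is pointwise convex, monotone, and locally Lipschitz in the supremum norms.

Suppose that $\omega\subset D(v)\subset D(v')$ and that $H$ is an adjoint solution near $\overline{D(v')}$. Integrating $HA(y(v')-y(v))$ gives the moment identity

$$\int_\omega(v'-v)H=\int_{D(v')\setminus D(v)}|f|H. \tag{2.9}$$

Set $e=u_+-u_-$ and $T=1$ if $u_+$ is finite, and $e=\chi_\omega$ and $T=\infty$ otherwise. Let $\mathcal U\supset U_{ad}$ be the set of controls with $\bar\omega\cup\{w\}\subset D(u)$. Given a *base control* $u\in\mathcal U$, we write for $t\ge0$

$$u_t=u+te,\quad y_t=y(u_t),\quad D_t=D(u_t),\quad \Gamma_t=\partial D_t,\quad G_t=G_{D_t},\quad p_t=G_te.$$

**LEMMA 2.6** The sets $D_t$ are connected and exhaust $\mathbb R^n$. Moreover,

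$$\bar D_s\subset D_t\ \ (s<t),\qquad D_t=\bigcup_{s<t}D_s\ \ (t>0),\qquad \bar D_t=\bigcap_{s>t}D_s.$$

*Proof.* On a component of $D_t$ not meeting $\omega$, the state would be a positive subsolution with zero boundary values. So $D_t$ is connected. Exhaustion follows from $y_t\ge G_B(u+te+f)$ for every ball $B\supset\omega$. The formula for $D_t$ follows from the continuity of $t\mapsto y_t$. If $x\notin\bar D_t$, then $y_s\le C(s-t)$ on a fixed ball around $x$, and (2.6) gives $y_s(x)=0$ for $s>t$ close to $t$.

It remains to prove $\bar D_s\subset D_t$. Suppose that $x\in\Gamma_s$ and $y_t(x)=0$. Since $Ay_t$ is bounded, Harnack's inequality and (2.8) give

$$p_s\le y_t/(t-s)\le C_0|\cdot-x|^2\quad\text{on }B_{r_0}(x),$$

where $r_0\le1$ and $B_{r_0}(x)\cap\omega=\emptyset$.

For $\lambda\ge0$ put $z_\lambda=\max(y_s-\lambda p_s,0)$. This function is continuous, because it is continuous in $D_s$ and $0\le z_\lambda\le y_s$. It vanishes identically for large $\lambda$, and $Az_\lambda=f$ in $\{z_\lambda>0\}\cap B_{r_0}(x)$.

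Suppose that $z_\lambda=0$ on $B_r(x)$ with $r\le r_0$, and let $\lambda'=\max(\lambda-\theta/(4C_0),0)$. Then $z_{\lambda'}\le\theta r^2/4$ on $B_r(x)$, so (2.6) yields $z_{\lambda'}=0$ on $B_{r/2}(x)$. After finitely many steps we find that $y_s=z_0$ vanishes near $x$. This contradicts $x\in\Gamma_s$. □

It follows that each $x\notin\bar D_0$ lies on $\Gamma_t$ for exactly one $t=\tau(x)>0$. The function $\tau$ is continuous, since $\tau(x)<t$ means $x\in D_t$, and $\tau(x)\le t$ means $x\in\bar D_t$. For the base control $u_-$ we have $\Sigma=\{0<\tau<T\}$.

## 3. Second differences of the tracked value

### 3.1 *A two-sided estimate*

In this subsection we consider a single system. For $u\in\mathcal U$, let $\mathcal P(u)$ be the cone of nonnegative adjoint solutions in $D(u)$. Its elements are determined by their restrictions to $\omega$. By Harnack's inequality, those with $\int eH\le1$ form a compact subset of $L^1(\omega)$, and $\mathcal P(u)$ is closed in $L^1(\omega)$. For $k\in L^\infty(\omega)$ define the seminorm

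$$|k|_u=\sup\Big\{\Big|\int kH\Big|\ \Big|\ H\in\mathcal P(u),\ \int eH=1\Big\}. \tag{3.1}$$

**LEMMA 3.1** Let $u\in\mathcal U$ and $v,v'\ge u$. Suppose that $\int(v'-v)H\ge0$ for all $H\in\mathcal P(u)$. Then $y(v)\le y(v')$ outside $D(u)$, and $D(v)\subset D(v')$.

*Proof.* For $x\in D(v)\setminus D(u)$ we have $G_v(x,\cdot)\in\mathcal P(u)$. So (2.8) gives $y(v')(x)-y(v)(x)\ge G_v(v'-v)(x)\ge0$. Outside $D(v)$ the inequality is trivial. The inclusion follows because $D(u)\subset D(v')$. □

**LEMMA 3.2** For $u,v\in\mathcal U$, we have $D(u)\subset D(v)$ if and only if $|\cdot|_v\le C|\cdot|_u$ for some $C$.

*Proof.* The inclusion gives the inequality with $C=1$. Conversely, assume the inequality. The set

$$\Big\{H'-H''\ \Big|\ H',H''\in\mathcal P(u),\ \int e(H'+H'')\le1\Big\}$$

is convex and compact in $L^1(\omega)$, and its support function is $|\cdot|_u$. By the separation theorem, every $H\in\mathcal P(v)$ agrees on $\omega$ with a multiple of an element of this set, and thus with an adjoint solution $\tilde H$ in $D(u)$. By unique continuation, $H=\tilde H$ on the component $W$ of $D(u)\cap D(v)$ that contains $\omega$.

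If $W\ne D(u)$, there is a point $x\in\partial W\cap D(u)$, and necessarily $x\notin D(v)$. For a large ball $B$ take $H=G_B(x,\cdot)\in\mathcal P(v)$. Then $H$ tends to infinity at $x$, whereas $\tilde H$ is bounded near $x$. This is a contradiction. □

Fix a base control $u\in\mathcal U$ and $0<t_1<t_2$. Define

$$Z_{t,\delta}[k]=y(u_t+\delta k)+y(u_t-\delta k)-2y_t\ge0,\qquad Q(k)=\limsup_{\delta\downarrow0}\frac1{\delta^2}\int_{t_1}^{t_2}Z_{t,\delta}[k](w)\,dt. \tag{3.2}$$

The quantity $Q$ depends only on the values of $F$ near the segment from $u_{t_1}$ to $u_{t_2}$. The following estimate is the core of the paper.

**PROPOSITION 3.3** There is a constant $C$ such that, for all $k\in L^\infty(\omega)$,

$$Q(k)\le C|k|_u^2\qquad\text{and}\qquad |k|_{u_{t_2}}\le C\big(Q(e+k)+Q(e-k)\big). \tag{3.3}$$

*Proof.* Throughout, $t\in[t_1,t_2]$ and $\delta$ is small. How small may depend on the direction of the second difference, but the constants do not.

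*Upper bound.* By homogeneity it suffices to bound $Q(k)$ when $|k|_u\le1$. In that case $\int(e\pm k)H\ge0$ on $\mathcal P(u)$, and Lemma 3.1 gives

$$D_{t-\delta}\subset D(u_t\pm\delta k),\qquad y(u_t\pm\delta k)\le y_{t+\delta}\quad\text{outside }D(u).$$

Hence the continuous function $\zeta=Z_{t,\delta}[k]-2(y_{t+\delta}-y_{t-\delta})$ is nonpositive outside $D_{t-\delta}$ and satisfies $A\zeta=-4\delta e$ inside. The maximum principle gives $\zeta\le-4\delta p_{t-\delta}$. Together with (2.8), this yields

$$Z_{t,\delta}[k]\le4\delta\,(p_{t+\delta}-p_{t-\delta}).$$

Since $t\mapsto p_t(w)$ is nonnegative and nondecreasing, integration in $t$ gives $Q(k)\le8p_{t_2+1}(w)$.

*The value at $w$ controls the $L^1$-norm.* We claim that, for every $\ell\in L^\infty(\omega)$,

$$\limsup_{\delta\downarrow0}\frac1{\delta^2}\int_{t_1}^{t_2}\|Z_{t,\delta}[\ell]\|_{L^1(\mathbb R^n)}\,dt\le CQ(\ell). \tag{3.4}$$

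Choose $\lambda>0$ with $|\ell|\le\lambda e$, and put $\sigma=\lambda\delta$, $L=D_{t+\sigma}\setminus D_{t-\sigma}$ and $Z=Z_{t,\delta}[\ell]$. Then $Z$ vanishes outside $D_{t+\sigma}$, and $|AZ|\le2|f|\chi_L$ by (2.3).

Let $\psi=\exp(\mu y)-1$, where $y=y_{t+\sigma}$ and $\mu>0$ satisfies $\|b\|_\infty^2/(4\mu\alpha)\le\kappa/2$. In $D_{t+\sigma}$ we have

$$A^*\psi=\mu\exp(\mu y)\big(u_{t+\sigma}+f+b\cdot\nabla y-\mu\,a\nabla y\cdot\nabla y\big)\le-\frac{\mu\kappa}2+C\chi_\omega .$$

Now use $\int ZA^*\psi=\int\psi AZ$ and $0\le\psi\le Cy$. Since $Z$ is a nonnegative solution of $AZ=0$ in the connected set $D(u)\supset\bar\omega\cup\{w\}$, Harnack's inequality gives $\int_\omega Z\le CZ(w)$. We obtain

$$\|Z\|_{L^1}\le CZ(w)+C\int_L|f|\,y_{t+\sigma}.$$

To treat the last term, set $z=(y_{t+\sigma}-y_{t-\sigma})/(2\sigma)$. Testing $Az=e+f\chi_L/(2\sigma)$ with $z$ gives

$$0\le\frac1{4\sigma^2}\int_L|f|\,y_{t+\sigma}=\int ez-\mathfrak a(z,z). \tag{3.5}$$

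By (2.8), $p_{t-\sigma}\le z\le p_{t+\sigma}$. So the expression (3.5) is uniformly bounded, and $z$ is bounded in $H^1$.

The monotone function $t\mapsto\int p_t$ is continuous outside a countable set. At each of its continuity points, $z\to p_t$ in $L^1$, and hence weakly in $H^1$, as $\sigma\to0$. Since $\int ep_t=\mathfrak a(p_t,p_t)$, weak lower semicontinuity shows that (3.5) tends to zero at such $t$. Dominated convergence proves (3.4).

*Lower bound.* Define

$$V_i=\frac1{4\delta^2}\int_{t_i-\delta}^{t_i+\delta}\big(y(u_t+\delta k)-y(u_t-\delta k)\big)\,dt,\qquad i=1,2.$$

Expanding the second differences gives

$$V_2-V_1=\frac1{4\delta^2}\int_{t_1}^{t_2}\big(Z_{t,\delta}[e+k]-Z_{t,\delta}[e-k]\big)\,dt. \tag{3.6}$$

Fix $t_1<s_1<s_2<t_2$. By Lemma 2.6 there is $\eta\in C_c^\infty(D_{s_2})$ with $\eta=1$ near $\bar D_{s_1}$. For small $\delta$, we have $AV_2=k$ in $D_{s_2}$ and $V_1=0$ outside $D_{s_1}$.

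Let $H\in\mathcal P(u_{t_2})$ with $\int eH=1$. Then $A^*(\eta H)$ vanishes in $D_{s_1}$. It is bounded independently of $H$, by Harnack's inequality and interior gradient estimates. Therefore

$$\Big|\int kH\Big|=\Big|\int V_2A^*(\eta H)\Big|=\Big|\int(V_2-V_1)A^*(\eta H)\Big|\le C\|V_2-V_1\|_{L^1}.$$

Letting $\delta\to0$ and using (3.6) and (3.4) completes the proof. □

### 3.2 *Comparison of two systems*

Until the end of Section 4 we assume the hypotheses of Theorem 2.2. Let $N$ be the interior of $U_{ad}$ in $L^\infty(\omega)$. The roles of the two systems may be exchanged in all statements.

**PROPOSITION 3.4** If $v,v'\in N$ and $D^1(v)\subset D^1(v')$, then $D^2(v-\varepsilon e)\subset D^2(v'+\varepsilon e)$ for all small $\varepsilon>0$.

*Proof.* Let $u,u+\varepsilon e\in N$, and take $t_1=\varepsilon/2$ and $t_2=\varepsilon$. The two systems have the same $Q$. If $|k|^1_u\le1$, then $|e\pm k|^1_u\le2$, so the first inequality in (3.3) for system 1 bounds $Q(e\pm k)$. The second inequality for system 2, together with homogeneity, gives

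$$|\cdot|^{(2)}_{u+\varepsilon e}\le C|\cdot|^{(1)}_u,$$

where the system index is put in parentheses to distinguish it from a power. Using this in both directions, we find

$$|\cdot|^{(2)}_{v'+\varepsilon e}\le C|\cdot|^{(1)}_{v'}\le C|\cdot|^{(1)}_{v}\le C'|\cdot|^{(2)}_{v-\varepsilon e}.$$

Lemma 3.2 gives the assertion. □

From now on the base control is $u_-$, so that $u_t=u_-+te$.

**THEOREM 3.5** Let $0<t<T$. For every adjoint solution $H$ of the first system in $D^1_t$, there is a unique adjoint solution $\hat H$ of the second system in $D^2_t$ with $\hat H=H$ on $\omega$. Moreover,

$$\max_{\bar D^1_s}H=\max_{\bar D^2_s}\hat H\qquad\text{for }0<s<t. \tag{3.7}$$

*Proof.* Let $0<s<r<t$, and let $k\in L^\infty(\omega)$ satisfy $\int kH\ge0$ for all $H\in\mathcal P^1(u_s)$. For small $\delta>0$, Lemma 3.1 gives $D^1(u_r)\subset D^1(u_r+\delta k)$. By Proposition 3.4 and Lemma 2.6,

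$$D^2(u_r-\varepsilon e)\subset D^2(u_r+\delta k+\varepsilon e)\Subset D^2_t$$

for small $\varepsilon>0$. For $H'\in\mathcal P^2(u_t)$, the moment identity (2.9) now gives $\int(\delta k+2\varepsilon e)H'\ge0$. Hence $\int kH'\ge0$.

Since $\mathcal P^1(u_s)$ is a closed convex cone in $L^1(\omega)$, the separation theorem shows that $H'$ agrees on $\omega$ with an element of $\mathcal P^1(u_s)$. These elements are compatible for different $s<t$, by unique continuation. After exchanging the systems, we conclude that $\mathcal P^1(u_t)$ and $\mathcal P^2(u_t)$ have the same restrictions to $\omega$, for every $t\in(0,T)$.

Now let $H$ be any adjoint solution in $D^1_t$, let $s<t$, and put $m=\max_{\bar D^1_s}H$. Constants are adjoint solutions, so $m-H\in\mathcal P^1(u_s)$. This produces $\hat H$ on $D^2_s$ with $\hat H\le m$. Letting $s\uparrow t$ defines $\hat H$ on $D^2_t$. Exchanging the systems gives equality in (3.7). □

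## 4. Reconstruction of the swept layer

This section proves Theorem 2.2.

### 4.1 *The change of variables*

For $0<t<T$, let $X_t$ be the space of functions on $\omega$ which extend to an adjoint solution in $D^1_{t'}$ for some $t'\in(t,T)$. By Theorem 3.5, the second system defines the same space. We write $H$ and $\hat H$ for the two extensions of an element of $X_t$. Points $x\in\Gamma^1_t$ and $x'\in\Gamma^2_t$ are called *matched* if

$$H(x)=\hat H(x')\qquad\text{for all }H\in X_t. \tag{4.1}$$

**LEMMA 4.1** Every point of $\Sigma^1$ is matched with exactly one point of $\Sigma^2$, and conversely. The resulting map $\Phi:\Sigma^1\to\Sigma^2$ is a $C^1$-diffeomorphism with $\Phi,\Phi^{-1}\in W^{2,p}_{\rm loc}$ and $\tau^2\circ\Phi=\tau^1$.

*Proof. Maxima are attained at matched points.* Give the algebraic dual of $X_t$ the topology of pointwise convergence. The evaluations at points of $\Gamma^j_t$ form a compact set $E^j$. By (3.7) and the maximum principle, $E^1$ and $E^2$ have the same support function. They therefore have the same closed convex hull, which is compact by Tychonoff's theorem.

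By Milman's theorem [22, Thm. 3.25], every extreme point of this hull lies in $E^1\cap E^2$. A continuous linear functional attains its maximum on the hull at an extreme point. Hence every $H\in X_t$ attains its maximum over $\bar D^1_t$ at some matched point.

*Every point is matched.* Let $x\in\Gamma^1_{t_0}$ with $0<t_0<T$, and let $B$ be a large ball. The function $G^1_B(x,\cdot)$ belongs to $X_t$ for every $t<t_0$. Let $x_t$ be a matched point at which it attains its maximum over $\bar D^1_t$, and let $x_t'\in\Gamma^2_t$ be its partner.

As $t\uparrow t_0$, these maxima tend to infinity, and so $x_t\to x$. Along a subsequence, $x'_t\to x'\in\Gamma^2_{t_0}$. Since $X_{t_0}\subset X_t$, we may pass to the limit in (4.1). Thus $x$ and $x'$ are matched. The partner is unique because entire adjoint solutions separate points. Exchanging the systems shows that $\Phi$ is bijective.

*Regularity.* By construction, for every adjoint solution $H$ in $D^1_t$,

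$$H=\hat H\circ\Phi\qquad\text{on }\Sigma^1\cap D^1_t. \tag{4.2}$$

Let $x_m\to x$ in $\Sigma^1$. Since $\Phi$ preserves $\tau$, the points $\Phi(x_m)$ stay in a compact subset of $\Sigma^2$. By (4.2), every entire adjoint solution of the second system takes the same value at each of their limit points as at $\Phi(x)$. So $\Phi$ is continuous.

By Lemma 2.5(a), there are entire adjoint solutions $\hat{\mathbf H}=(\hat H_1,\dots,\hat H_n)$ which form a chart near $\Phi(x)$. Then $\Phi=\hat{\mathbf H}^{-1}\circ\mathbf H$ near $x$, and $\Phi$ is $C^1$. The same holds for $\Phi^{-1}$. It follows that $\mathbf H$ is a chart as well. Both charts are of class $W^{2,p}$, and hence so are $\Phi$ and $\Phi^{-1}$, locally. □

Letting $t\uparrow T$ in Theorem 3.5 and in (4.2) proves Theorem 2.2(i).

### 4.2 *The operator*

Put $\tilde a=\Phi^*a_2\in W^{1,p}_{\rm loc}(\Sigma^1)$ and $\tilde A=-\operatorname{div}(\tilde a\nabla)$. Then $\tilde A(v\circ\Phi)=|\det D\Phi|\,(A_2v)\circ\Phi$, and likewise for the adjoints.

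*Proof of Theorem 2.2(ii). Proportionality.* By (4.2), every entire solution of $A_1^*H=0$ satisfies $\tilde A^*H=0$ in $\Sigma^1$. Write $\tilde A^*=-\tilde a:D^2-\beta\cdot\nabla$ with $\beta\in L^p_{\rm loc}$. Fix $x\in\Sigma^1$ and insert the solutions from Lemma 2.5(b). After rescaling, the first order coefficient is $r\beta(x+r\,\cdot)$, which tends to zero in $L^p(B_1(0))$ because $p>n$. In the limit we find that $a_1(x):M=0$ implies $\tilde a(x):M=0$ for symmetric $M$.

The symmetric parts of $\tilde a$ and $a_1$ are therefore proportional, with factor

$$c=\operatorname{tr}\tilde a/\operatorname{tr}a_1>0,\qquad c\in W^{1,p}_{\rm loc}(\Sigma^1).$$

So $\tilde A^*-cA_1^*$ is a first order operator without a term of order zero. It annihilates all entire adjoint solutions of the first system, and hence vanishes by Lemma 2.5(a). Taking adjoints gives (2.5). Choosing $v$ locally equal to one gives $A_1c=0$ in $\Sigma^1$.

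*Extension of $c$.* Fix $t\in(0,T)$ and $\eta\in C_c^\infty(D^1_t)$ with $\eta=1$ near $\bar D^1_0$. Let $\hat\eta=\eta\circ\Phi^{-1}$ on $\Sigma^2$ and $\hat\eta=1$ on $\bar D^2_0$. Since $\Phi$ preserves $\tau$, the function $\hat\eta$ equals one near $\bar D^2_0$, belongs to $W^{2,p}$, and has compact support in $D^2_t$.

Let $g=A_1(c\eta)=\tilde A\eta$ on $\Sigma^1$, and $g=0$ elsewhere. This function is bounded and has compact support in $\Sigma^1\cap D^1_t$. For every adjoint solution $H$ in $D^1_t$, a change of variables gives

$$\int gH=\int\hat H\,A_2\hat\eta=0.$$

Taking $H=G^1_B(x,\cdot)$ with a large ball $B$ shows that $G^1_Bg$ vanishes outside $D^1_t$. Hence $(1-\eta)c+G^1_Bg$ is annihilated by $A_1$ in $D^1_+$ and equals $c$ on $D^1_+\setminus D^1_t$. By unique continuation it does not depend on $t$. Letting $t\downarrow0$, we see that it extends $c$ to $D^1_+$. The extension is positive by the minimum principle.

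*Normalization at the tracking point.* Let $q^j_t=G^j_t(w_j,\cdot)$. For $0\le k\in L^\infty(\omega)$, we have $D^j(u_t-\delta k)\uparrow D^j_t$ as $\delta\downarrow0$. So (2.8) gives

$$\lim_{\delta\downarrow0}\frac{F_j(u_t)-F_j(u_t-\delta k)}{\delta}=\int q^j_tk .$$

Thus $q^1_t=q^2_t$ on $\omega$. For $0<s<t$, the poles in $q^j_t-q^j_s$ cancel, so this difference is an adjoint solution in $D^j_s$. By (4.2), the functions $d_t=q^1_t-q^2_t\circ\Phi\in H^1_{\rm loc}(\Sigma^1)$ satisfy $d_s=\chi_{D^1_s}d_t$.

Suppose that $d_t(x)\ne0$ at some $x\in\Sigma^1\cap D^1_t$. Since $d_t$ is $C^1$ near $x$, there is a ball around $x$ on which $\chi_{D^1_s}=d_s/d_t$ is of class $H^1$, and hence almost everywhere constant, for every $s<t$. But for $s$ slightly smaller than $\tau^1(x)$, this ball meets both $D^1_s$ and the complement of $\bar D^1_s$. This contradiction proves

$$q^1_t=q^2_t\circ\Phi\qquad\text{on }\Sigma^1. \tag{4.3}$$

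With $\eta$ and $g$ as above, it follows that

$$c(w_1)=\int q^1_t\,g=\int q^2_t\,A_2\hat\eta=\hat\eta(w_2)=1.$$

*The symmetric case.* Here $\tilde a=ca_1$, so (2.5) reduces to $\operatorname{div}(v\,a_1\nabla c)=0$ for all $v\in C_c^\infty(\Sigma^1)$. Hence $\nabla c=0$ on $\Sigma^1$. By unique continuation, $c$ is constant on the connected set $D^1_+$, and the constant is $c(w_1)=1$. □

### 4.3 *The load*

*Proof of Theorem 2.2(iii).* All objects without a system index refer to the first system. Fix $0<s_0<t_0<T$ and a ball $B\supset\bar D_{t_0+1}$. For $s_0\le s<t\le t_0$ put

$$g_{s,t}=(f_1-\Phi^*f_2)\chi_{D_t\setminus D_s}.$$

By (2.1), $|g_{s,t}|\le C|f_1|\chi_{D_t\setminus D_s}$. Applying (2.9) in both systems gives $\int g_{s,t}H=0$ for all $H\in X_t$. Hence $G_Bg_{s,t}$ vanishes outside $\bar D_t$, and so it equals $G_{t'}g_{s,t}$ for every $t'\in(t,t_0+1)$. By (2.3) and (2.8),

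$$|G_Bg_{s,t}|\le C\,G_{t'}\big(|f_1|\chi_{D_t\setminus D_s}\big)=C\big((t-s)p_{t'}-y_t+y_s\big)\le C(t-s)(p_{t'}-p_s).$$

Divide $[s_0,t_0]$ into intervals $[s,t]$ of equal length $\sigma<1$, and take $t'=t+\sigma$ on each. The sum telescopes, and we obtain

$$|G_Bg_{s_0,t_0}|\le2C\sigma\,p_{t_0+1}.$$

Letting $\sigma\to0$ gives $g_{s_0,t_0}=0$. Since $s_0$ and $t_0$ were arbitrary, the proof of Theorem 2.2 is complete. □

## 5. Identification on the whole space

In this section $\Omega_1=\Omega_2=\mathbb R^n$.

### 5.1 *A tracking point in the control region*

If the tracking point lies in $\omega$ and the controls are unconstrained, the free boundary sweeps the whole space.

**COROLLARY 5.1** Let $w_1=w_2=w\in\omega$, and let $F_1=F_2$ on $L^\infty(\omega)$. Then there are a $W^{2,p}_{\rm loc}$-diffeomorphism $\Phi$ of $\mathbb R^n$ with $\Phi=\mathrm{id}$ on $\omega$, and a positive entire solution of $A_1c=0$ with $c(w)=1$, such that (2.5) and $\Phi^*f_2=f_1$ hold on $\mathbb R^n$. For symmetric matrices, $\Phi^*a_2=a_1$.

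*Proof.* Let $M>\max_j\|f_j\|_\infty$, and let $\omega'\subset\omega$ be a ball containing $w$. The state of $M\chi_{\omega'}$ is at least $G^j_{\omega'}(M+f_j)$, so it is positive in $\omega'$. It is also positive on $\partial\omega'$ by Hopf's lemma, because its gradient vanishes at its zeros. Theorem 2.2 therefore applies with control region $\omega'$, $u_-=M$ and $u_+=\infty$.

The choice $\omega'=\omega$ gives a bijection $H\mapsto\hat H$ between the entire adjoint solutions of the two systems, with $H=\hat H$ on $\omega$. The choice $\omega'=B_r(w)$ gives a diffeomorphism $\Phi_r$ between the complements of two compact sets, with $\hat H\circ\Phi_r=H$. By (2.7) and (2.6), both compact sets shrink to $\{w\}$ as $r\to0$.

Since the functions $\hat H$ separate points, the maps $\Phi_r$ agree with each other, and with the identity on $\omega$, wherever they are defined. They combine to the required $\Phi$. The corresponding factors $c_r$ all equal $\operatorname{tr}(\Phi^*a_2)/\operatorname{tr}a_1$ outside a compact set, so they coincide by unique continuation. □

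### 5.2 *A remote tracking point*

If $w$ lies outside $\omega$, no admissible free boundary enters $D_-$, and the load there is not determined, by Proposition 2.3. However, Theorem 2.2(i) supplies the linear Cauchy data of this region. We can thus use the following known results on two conductivities in a ball with the same Dirichlet-to-Neumann map.

1. If $n=2$ and both are symmetric, bounded and uniformly elliptic, then one is the pull-back of the other under a quasiconformal homeomorphism fixing the boundary [2].
2. If $n\ge3$ and both are symmetric, positive definite and smooth up to the boundary, then one is the pull-back of the other under a smooth diffeomorphism fixing an open piece of the boundary. This is [20], applied to the metrics $(\det a)^{1/(n-2)}a^{-1}$.
3. If $n\ge3$ and both are scalar, Lipschitz and uniformly positive, then they are equal [5].

**COROLLARY 5.2** Assume the hypotheses of Theorem 2.2 with $u_+=\infty$. Let $a_1,a_2$ be symmetric, and suppose that

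(a) $n=2$; or

(b) $n=3$ and $a_1,a_2$ are smooth; or

(c) $n\ge3$ and $a_1,a_2$ are scalar.

Then $\Phi$ extends to a $W^{1,2}_{\rm loc}$-homeomorphism of $\mathbb R^n$ such that $\Phi=\mathrm{id}$ on $\omega$, $\Phi(w_1)=w_2$ and $\Phi^*a_2=a_1$ on $\mathbb R^n$. In case (c), $\Phi$ is the identity. Thus in that case $a_1=a_2$, $w_1=w_2$, and $f_1=f_2$ on $\Sigma^1=\Sigma^2$.

*Proof.* Since $\Phi$ preserves $\tau$, we have $\Phi(x)\to\infty$ as $x\to\infty$. The restriction of $\Phi$ to the exterior of a large ball $B$ extends to a diffeomorphism $S$ of $\mathbb R^n$:

- In case (a), this is the Schoenflies theorem for $C^1$ curves.
- In case (b), $\Phi$ is smooth, because the charts in Lemma 4.1 are. A smooth extension exists by the classical theorems of Alexander and Smale: a smooth sphere in $\mathbb R^3$ bounds a ball, and every diffeomorphism of $S^2$ extends to the ball.
- In case (c), the identity $\Phi^*a_2=a_1$ shows that $\Phi$ is conformal. By Liouville's theorem it is a similarity $S$ outside $B$.

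The matrix $S^*a_2$ equals $a_1$ outside $B$. For each entire solution $H$ of $A_1H=0$, the function $\hat H\circ S$ solves the equation with matrix $S^*a_2$ and equals $H$ outside $B$. So on a larger ball $B'$, the two Dirichlet-to-Neumann maps agree on the traces of entire solutions.

These traces are dense in $H^{1/2}(\partial B')$. Indeed, suppose that $g\in H^{-1/2}(\partial B')$ annihilates them. By Lemma 2.5 it annihilates all solutions near $\bar B'$. Its Green potential in a still larger ball then vanishes outside $\bar B'$. Having zero trace on $\partial B'$, the potential vanishes inside as well, so $g=0$.

The results quoted above now give a self-map $\Psi$ of $B'$ with $(S\circ\Psi)^*a_2=a_1$. It fixes $\partial B'$ in case (a), fixes a piece of $\partial B'$ in case (b), and is the identity in case (c). The functions $H$ and $\hat H\circ S\circ\Psi$ solve the same equation and have the same Cauchy data on the fixed part of the boundary, so they coincide.

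Separation of points gives $S\circ\Psi=\Phi$ on $\Sigma^1\cap B'$ and $S\circ\Psi=\mathrm{id}$ on $\omega$. This is the required extension. In case (c) it is a similarity that fixes $\omega$ pointwise, and hence the identity.

Finally, $q^1_t$ and $q^2_t\circ\Phi$ are Green functions of $A_1$ in $D^1_t$, with poles $w_1$ and $\Phi^{-1}(w_2)$. By (4.3) they agree on an open set. Unique continuation forces the poles to coincide. □

**REMARK 5.3** Theorem 2.2 and Corollary 5.1 use no uniqueness theorem for the linear Calderón problem. Our arguments do not cover the merely bounded measurable coefficients admitted in [3], or free boundaries that meet $\partial\Omega$, and they give no stability estimate.
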